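# The Price of Unknown Variances in Economics of Selection Procedures

Claude

*Autonomous unpublished manuscript*

An analyst pays $c$ per sample to learn about $k$ independent normal alternatives before selecting one of them or a known standard. The economics of selection procedures (ESPs) of Chick and Frazier (2012) handle unknown sampling variances by inserting estimates into a boundary derived for known ones. We ask what it is worth to be told the variances. We fix $k$ and a conjugate prior with finite expected variances, and let $c\to0$. The optimal penalty, or expected sampling cost plus opportunity cost, is $\bar A c^{2/3}+O(c\ln^2(1/c))$, with the same explicit constant $\bar A$ whether or not the variances are revealed. A procedure that uses neither the variances nor the prior is optimal to within the cost of $O(\ln^2(1/c))$ samples. Knowing the variances is worth at least a constant times $\ln(1/c)$ samples, and for $k=1$ we find the exact constant. By contrast, the penalty of the plug-in ESPs eventually exceeds every positive power of $c$. Even with known variances, ESPs that use the exact boundary have penalty at least $c^{1/2+o(1)}$ when $k\ge2$.

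*Key words*: simulation; ranking and selection; optimal stopping; unknown variance; diffusion; Bayesian

---

This paper concerns an analyst who buys samples to decide which of several alternatives to implement, and who does not know how noisy the samples are. Chick and Frazier (2012) solve the case of one alternative with a known variance, up to a diffusion approximation. They extend the solution in two heuristic steps: the best competitor of each alternative is treated as a known standard, and each estimated variance is treated as the true one.

The second step raises a question that the diffusion cannot answer, because a continuously observed path reveals its variance at once. How many samples is it worth to be told the variances? The answer is a small difference between the values of two dynamic programs, neither of which is explicitly solvable. When a sample costs $c$, each optimal penalty amounts to order $c^{-1/3}$ samples. We show that the difference lies between orders $\ln(1/c)$ and $\ln^2(1/c)$.

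Section 1 states the model, in which $k$ and the prior are fixed and all samples have the same cost. Section 2 relates the one-alternative penalty to the area of the continuation set. Section 3 uses that area to evaluate the optimal penalty for any $k$, and gives a procedure that attains it to within $O(\ln^2(1/c))$ samples. Section 4 bounds the price of unknown variances from below and finds its exact asymptotic value for $k=1$. Section 5 shows that each of the two heuristic steps loses the optimal rate.

The cost of not knowing a variance is a classical topic in estimation. For fixed-width confidence intervals it is a bounded number of samples (Simons 1968). In selection, Jourdan et al. (2023) find the effect of unknown variances at a fixed configuration under a confidence constraint, and Li and Wan (2026) study error exponents under a fixed budget. Such results do not control near ties, which dominate the Bayesian penalty. Near ties are central to Komiyama et al. (2024), Jang et al. (2024), and Russo and Pacchiano (2026), who obtain Bayesian rates under budget or confidence constraints. Chick et al. (2026) review the economic formulation, in which plug-in variances remain in use.

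The closest work on the penalty itself treats two competitors. Chernoff (1961, 1965) analyzed one normal mean with a known variance, and our leading term for $k=1$ is his. Bickel and Yahav (1972) and Lai and Zhang (1994) give first-order results for tests in exponential families. Fudenberg et al. (2018), Liang et al. (2022), and Adusumilli (2022) identify optimal allocations between two alternatives in continuous time. Our lower bound borrows Adusumilli's device of moving the two means in a direction that makes both alternatives equally informative. A first-order analysis leaves an error of $o(c^{-1/3})$ samples, which is too large to detect the price of the variances. We know of no earlier procedure for this problem that is optimal to within polylogarithmically many samples when the variances are unknown.

## 1. The Selection Problem with Unknown Variances

Alternative $i=1,\ldots,k$ yields independent $\mathrm{Normal}(U_i,\sigma_i^2)$ samples $X_{i,1},X_{i,2},\ldots$ at cost $c$ each. The standard has $U_0=m$ and $\sigma_0=0$. Independently across $i\geq1$,

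$$\sigma_i^2\sim\mathrm{InvGamma}(\xi_{i,0},\chi_{i,0}),\qquad U_i\mid\sigma_i\sim\mathrm{Normal}(\mu_{i,0},\sigma_i^2/\eta_{i,0}),$$

with $\xi_{i,0}>1$ and $\chi_{i,0},\eta_{i,0}>0$. This is the prior of Chick and Frazier (2012, §6). After $n$ samples of $i$ with average $\bar X_{i,n}$, the parameters are $\eta_{i,n}=\eta_{i,0}+n$, $\xi_{i,n}=\xi_{i,0}+n/2$, $\mu_{i,n}=(\eta_{i,0}\mu_{i,0}+n\bar X_{i,n})/\eta_{i,n}$, and

$$\chi_{i,n}=\chi_{i,0}+\frac{\eta_{i,0}n}{2\eta_{i,n}}(\bar X_{i,n}-\mu_{i,0})^2+\frac12\sum_{l\le n}(X_{i,l}-\bar X_{i,n})^2 .$$

A nonanticipative policy $\pi$ takes $T$ samples and selects $I\in\{0,\ldots,k\}$. Its *penalty* is

$$R^\pi=\mathrm E\big[cT+\max_i U_i-U_I\big].$$

Let $R^\pi(\sigma)$ be the same expectation given $\sigma=(\sigma_1,\ldots,\sigma_k)$, and set

$$R^*=\inf_\pi R^\pi,\qquad R^*(\sigma)=\inf_\pi R^\pi(\sigma),\qquad R^\circ=\mathrm E[R^*(\sigma)].$$

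Thus $R^*(\sigma)$ is the optimal penalty with known variances, and $R^\circ$ is that of an *informed* analyst who learns $\sigma$ before sampling. The *price of unknown variances* is $R^*-R^\circ\ge0$.

Throughout, $L=\ln(1/c)$ and $c$ is sufficiently small. The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $k$, $m$, and the prior. Proofs are in the appendix.

## 2. One Alternative and the Area of the Continuation Set

Suppose that a Brownian motion with drift $d$ and unit variance can be observed at cost $\lambda$ per unit time. A sequential *test* of the sign of $d$, possibly randomized, that stops at time $\tau$ has risk

$$r(d)=\mathrm E_d\big[\lambda\tau+|d|\,1\{\text{wrong sign}\}\big].$$

A $\mathrm{Normal}(d,S^2)$ sample is equivalent to $1/S^2$ units of time, so a cost $c$ per sample corresponds to $\lambda=cS^2$.

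Let $J_\lambda(w,t)$ be the Bayes risk for the prior $\mathrm{Normal}(w,1/t)$. Stopping at once has risk $\Omega(w,t)=t^{-1/2}\Psi(|w|\sqrt t)$, where $\Psi(z)=\phi(z)-z\Phi(-z)$ is the normal loss function. Let $b$ be the standardized boundary of Chick and Frazier (2012, §2.1), and put

$$h(\lambda,t)=\lambda^{1/3}\,b(\lambda^{-2/3}/t).$$

Then $J_\lambda\le\Omega$, with equality exactly when $|w|\ge h(\lambda,t)$.

We use two published facts. The first is the integral form of the free boundary problem (see Zhitlukhin and Muravlev 2013). With $\zeta$ standard normal,

$$J_\lambda(w,t)=\lambda\int_t^\infty \mathrm P\Big(\big|w+\zeta\sqrt{1/t-1/u}\big|<h(\lambda,u)\Big)\,du. \tag{1}$$

The second is the expansion of Chernoff (1965),

$$b(s)^2/s=3\ln s+O(1)\qquad\text{as }s\to\infty. \tag{2}$$

The next proposition collects elementary consequences. Similar scaling properties appear in Fudenberg et al. (2018).

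**Proposition 1.** *The ratio $b(s)/\sqrt s$ is nondecreasing, and $b(s)/s^2$ is nonincreasing. The function $h$ is nonincreasing in each argument, and for $\alpha\ge1$,*

$$h(\lambda/\alpha,t/\alpha)\le\alpha^3h(\lambda,t),\qquad h(\lambda,t)^2\le Ct^{-1}\ln(e+\lambda^{-2/3}/t). \tag{3}$$

*The constant $K=2\int_0^\infty b(s)s^{-2}ds$ is finite, and*

$$\int_{\mathbb R}J_\lambda(w,t)\,dw=K\lambda^{2/3}-2\lambda\int_0^t h(\lambda,u)\,du. \tag{4}$$

The constant $K$ is the area of the standardized continuation set in the plane of posterior mean and precision. By (4), $K\lambda^{2/3}$ is the limiting integrated risk as the prior becomes flat. We need a local version: every test incurs almost this much risk near $d=0$.

**Proposition 2.** *There is an absolute constant $C$ such that, for every test and every $y>0$,*

$$\int_{-y}^{y}r(d)\,\mathrm dd\ \ge\ K\lambda^{2/3}-\omega(y),\qquad \omega(y)=\min\Big\{K\lambda^{2/3},\ \frac{C\lambda}{y}\ln(e+y\lambda^{-1/3})\Big\}.$$

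## 3. A Nearly Optimal Procedure for Multiple Alternatives

### 3.1. Screening Followed by a Duel

Three alternatives are rarely close together, so a cautious screen can reduce the field to two at little expected cost. The two finalists then enter a *duel*. It applies $b$ to the difference of their means, as if that difference were one alternative with standard deviation $\sigma_i+\sigma_j$.

Set $N=\lceil c^{-2}\rceil$, $l_0=\lceil64L\rceil$, and $\epsilon_l=4\sqrt{L/l}$, so that $\epsilon_l\le1/2$ for $l\ge l_0$. If $\hat\sigma_i$ is the sample standard deviation of $l$ samples, let $\underline\sigma_i=\hat\sigma_i/(1+\epsilon_l)$ and $\overline\sigma_i=\hat\sigma_i/(1-\epsilon_l)$. The standard is never sampled. Its sample mean is taken to be $m$, and its variance terms are zero.

**Figure 1. The Screen-and-Duel (SD) Procedure**

1. *Screen (omitted if $k=1$).* Start with all $k+1$ alternatives active. For $l=l_0,\ldots,N$:
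   - (a) Bring each active alternative to $l$ samples, and form the intervals $\bar X_i\pm\overline\sigma_i\epsilon_l$.
   - (b) While more than two are active and one active interval lies strictly below another, discard the lower alternative.
   - (c) If two remain, go to Step 2. If more remain and $l=N$, keep any two and go to Step 2.
2. *Duel.* Discard the screening data, and take $l_0$ new samples of each finalist $i,j$. With $n_i,n_j$ the current counts, repeat:
   - (a) Compute $W=\bar X_i-\bar X_j$, $\ \underline\lambda=c(\underline\sigma_i+\underline\sigma_j)^2$, and $\underline t=(\overline\sigma_i^2/n_i+\overline\sigma_j^2/n_j)^{-1}$.
   - (b) If $|W|\ge h(\underline\lambda,\underline t)$ or $n_i+n_j=N$, select the finalist with the larger sample mean.
   - (c) Otherwise sample the finalist, other than the standard, with the smaller ratio of count to sample standard deviation.

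Step 1 is successive elimination (Even-Dar et al. 2006), and Step 2(c) is the allocation rule of Robbins et al. (1967). The procedure uses neither the prior nor the true variances.

### 3.2. The Optimal Penalty

Let $f_i$ and $F_i$ be the density and distribution function of $U_i$ given $\sigma$. The density of a tie for first place between two alternatives is

$$\rho_{0j}=f_j(m)\prod_{l\ne0,j}F_l(m),\qquad \rho_{ij}=\int_m^\infty f_i(x)f_j(x)\prod_{l\ne0,i,j}F_l(x)\,dx\quad(1\le i<j).$$

With $\sigma_{\max}$ and $\sigma_{\min}$ taken over $i\ge1$, define

$$A(\sigma)=K\sum_{0\le i<j\le k}(\sigma_i+\sigma_j)^{4/3}\rho_{ij},\qquad Q=\frac{\max(1,\sigma_{\max})}{\min(1,\sigma_{\min})}.$$

**Proposition 3.** *For every $k\ge1$, all sufficiently small $c$, and all $\sigma$,*

$$A(\sigma)c^{2/3}-CQ^2cL^2\ \le\ R^*(\sigma)\ \le\ R^{\rm SD}(\sigma)\ \le\ A(\sigma)c^{2/3}+CQ^2cL^2. \tag{5}$$

*Consequently $R^\circ$, $R^*$, and $R^{\rm SD}$ all equal $\bar Ac^{2/3}+O(cL^2)$, where $\bar A=\mathrm E[A(\sigma)]\in(0,\infty)$.*

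The SD procedure is therefore within $O(L^2)$ samples of the optimal policy of an analyst who knows both the prior and the variances. The comparison is with the exact discrete-time optimum over all policies.

## 4. The Price of Not Knowing the Variances

Proposition 3 bounds the price by $O(cL^2)$. We now show that it is at least of order $cL$. Let $i^*$ be the best alternative, let $\theta_i=|U_i-\max_{j\ne i}U_j|/\sigma_i$ for $i\ge1$, and define

$$x_{\rm unk}=\min_{i\ge1}\frac{2}{\ln(1+\theta_i^2)},\qquad x_{\rm kn}=\max_{j\ne i^*}\frac{2(\sigma_{i^*}^2+\sigma_j^2)}{(U_{i^*}-U_j)^2},\qquad \kappa_k=\mathrm E\big[(x_{\rm unk}-x_{\rm kn})^+\big].$$

**Proposition 4.** *For every $k\ge1$, $\ \liminf_{c\to0}(R^*-R^\circ)/(cL)\ge\kappa_k>0$. For $k=1$, with $\theta=|U_1-m|/\sigma_1$,*

$$\lim_{c\to0}\frac{R^*-R^\circ}{c\ln(1/c)}=\kappa_1=\mathrm E\left[\frac{2}{\ln(1+\theta^2)}-\frac{2}{\theta^2}\right]\in(0,1). \tag{6}$$

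The two terms in (6) are the familiar sample size coefficients for a fixed configuration with unknown and with known variance (Jourdan et al. 2023). Each has infinite expectation under the prior. Proposition 4 shows that their difference nevertheless gives the price. Near ties account for almost all of the penalty, but for a vanishing share of the price. For $k=1$ and small $c$, being told the variance is worth fewer than $\ln(1/c)$ samples.

## 5. Assessment of the Existing ESPs

Let $\Delta_i$ be the absolute difference between the posterior mean of $i$ and the largest of the other posterior means, including $m$. Put $\lambda_i=c\sigma_i^2$, $t_i=\eta_{i,n_i}/\sigma_i^2$, and $h_i=h(\lambda_i,t_i)$. Call $i\ge1$ *open* if $\Delta_i<h_i$.

Both ESPs of Chick and Frazier (2012, §3) stop when no alternative is open, and then select the largest posterior mean. The $\mathrm{ESP}_b$ allocation samples the alternative with the largest score $(h_i-\Delta_i)/\sigma_i^{2/3}$. The $\mathrm{ESP}_B$ allocation uses the score $(\Omega-J_{\lambda_i})(\Delta_i,t_i)$. Each therefore samples only open alternatives. The plug-in versions replace $\sigma_i^2$ by $\chi_{i,n_i}/(\xi_{i,n_i}-1)$. Ties are broken by a fixed rule.

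**Proposition 5.** *With the exact boundary $b$, the following hold for either ESP.*

*(i) If $k\ge2$ and the variances are known and fixed, then $R^{\rm ESP}(\sigma)\ge c^{1/2+o(1)}$.*

*(ii) If $k\ge1$ and the variances are unknown, then the plug-in version has $R^{\rm ESP}\ge\exp(-C\sqrt L\ln L)$.*

In (i), the procedure stops when neither of the top two alternatives is worth sampling on its own. Their difference then has twice the variance of either one, which halves the exponent of the opportunity cost. In (ii), about $\sqrt L$ unusually similar samples are enough to close an alternative. Such a run is rare, but it is more likely than any power of $c$.

Part (i) does not cover the fitted approximation $\tilde b$ of Chick and Frazier, which grows faster than $b$ beyond the range on which it was fitted.

## 6. Conclusion

For a fixed number of alternatives with conjugate priors and a common sampling cost, the one-alternative boundary suffices to solve the selection problem to within $O(\ln^2(1/c))$ samples. The SD procedure achieves this by applying the boundary to the difference between two finalists, with a margin for error in the estimated variances. Ignorance of the variances is itself cheap. The large loss of the plug-in ESPs comes from treating the estimates as exact.

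These results are asymptotic and do not contradict the good numerical performance reported for ESPs. The constants in Figure 1 were chosen for the proofs and would need tuning in practice. For $k\ge2$, we have not determined where the price lies between orders $cL$ and $cL^2$.

## Appendix. Mathematical Proofs

We use $\Psi(z)\le e^{-z^2/2}$ for $z\ge0$, and $\int\Omega(w,t)\,dw=1/(2t)$.

We also use the following consequence of (1). Let $t_n$, $n\ge n_0$, be increasing and predictable, with $t_{n_0}$ deterministic. Let $W_{n_0}=w$, and let $W_{n+1}-W_n$ be $\mathrm{Normal}(0,1/t_n-1/t_{n+1})$ given the past. By (1), the expected decrease of $J_\lambda(W_n,t_n)$ in one step is the part of the integral over $[t_n,t_{n+1}]$. Summing up to a bounded stopping time $T$ gives

$$\mathrm E\big[\lambda(t_T-t_{n_0})+J_\lambda(W_T,t_T)\big]=J_\lambda(w,t_{n_0})+\mathrm E\sum_{n_0\le n<T}\lambda\int_{t_n}^{t_{n+1}}1\Big\{\big|W_n+\zeta\sqrt{\tfrac1{t_n}-\tfrac1u}\big|\ge h(\lambda,u)\Big\}du, \tag{7}$$

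where $\zeta$ is an independent standard normal variable.

### Proof of Proposition 1

A standardized point $(w,s)$ is in the continuation set if and only if some stopping time $u<s$ of a Brownian motion $B$ satisfies

$$\mathrm E[(w+B_u)^+-w^+]>\mathrm E\big[u/(s(s-u))\big].$$

The scaling $w=\sqrt s\,x$, $u=sv$ turns this into $\mathrm E[(x+B_v)^+-x^+]>s^{-3/2}\mathrm E[v/(1-v)]$ with $v<1$. This condition becomes easier to satisfy as $s$ grows. The scaling $w=s^2x$, $u=s^4v$ gives $\mathrm E[(x+B_v)^+-x^+]>\mathrm E[v/(1-s^3v)]$ with $v<s^{-3}$, which becomes harder. This proves the two statements about $b$.

With $s=\lambda^{-2/3}/t$,

$$h(\lambda,t)=t^{-1/2}\,\frac{b(s)}{\sqrt s}=\lambda^{-1}t^{-2}\,\frac{b(s)}{s^2}. \tag{8}$$

The monotonicity of $h$ and the bounds (3) follow from (8) and (2).

Integrating (1) over $w$ gives $\int J_\lambda(w,t)\,dw=2\lambda\int_t^\infty h(\lambda,u)\,du$. This is at most $1/(2t)$ because $J_\lambda\le\Omega$. By (3), $h$ is also integrable near $u=0$. A change of variable gives $2\lambda\int_0^\infty h(\lambda,u)\,du=K\lambda^{2/3}$. Hence $K<\infty$ and (4) holds. Q.E.D.

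### Proof of Proposition 2

By Brownian scaling we may take $\lambda=1$. By enlarging $C$ we may take $y$ large.

Truncate the test at time $y^2$, deciding then by the sign of the observed process. The new risk $r'$ satisfies $r'(d)\le r(d)+|d|\Phi(-|d|y)$ and $r'(d)\le y^2+|d|$. The first bound gives $\int_{-y}^yr'\le\int_{-y}^yr+1/(2y^2)$.

Apply (4) with $t=32y^{-2}\ln y$. By (3), $2\int_0^th\le C\ln y/y$. Also,

$$\int_{|w|\ge y/2}J_1(w,t)\,dw\le\int_{|w|\ge y/2}\Omega(w,t)\,dw\le Ct^{-1}e^{-ty^2/8}\le Cy^{-2}.$$

Because $J_1$ is a Bayes risk, $J_1(w,t)\le\int r'(d)\sqrt t\,\phi(\sqrt t(d-w))\,\mathrm dd$. Integrating over $|w|<y/2$ gives $r'(d)$ a weight of at most 1, and of at most $e^{-td^2/8}$ when $|d|>y$. Finally, $\int_{|d|>y}(y^2+|d|)e^{-td^2/8}\,\mathrm dd\le C/y$. Adding these bounds yields $K\le\int_{-y}^yr+C\ln y/y$. Q.E.D.

### Lemmas and Definitions for the Proof of Proposition 3

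In this part we condition on $\sigma$ and assume $Q\le1/c$. For a pair $i<j$, define

$$S=\sigma_i+\sigma_j,\quad\lambda=cS^2,\quad D=U_i-U_j,\quad V=\frac{\sigma_jU_i+\sigma_iU_j}{S},\quad M=\max_{l\ne i,j}U_l,$$

with $M=-\infty$ if $k=1$. Then $1/Q\le S\le2Q\le2/c$, so

$$\omega(S)\le CcSL,\qquad\int_0^S\omega(y)\,dy\le CcS^2L^2. \tag{9}$$

We have $U_i=V+D\sigma_i/S$ and $U_j=V-D\sigma_j/S$. If $V$ is known, a sample $X$ of $i\ge1$ is equivalent to $S(X-V)/\sigma_i$, and a sample of $j$ is equivalent to $S(V-X)/\sigma_j$. Both are $\mathrm{Normal}(D,S^2)$. Thus, for fixed $V$, any procedure that samples $i$ and $j$ and declares a sign for $D$ is a test in the sense of §2 with cost rate $\lambda$.

The density $p(d\mid V)$ of $D$ given $V$ is normal with precision $(\eta_{i,0}+\eta_{j,0})/S^2$, where the term $\eta_{i,0}$ is omitted if $i=0$. The pair $(D,V)$ is independent of $M$. For $i\ge1$, the map $(U_i,U_j)\mapsto(D,V)$ has unit Jacobian. Hence

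$$p\le C/S,\qquad|\partial p/\partial d|\le C/S^2,\qquad\rho_{ij}=\mathrm E[p(0\mid V);\,V>M]. \tag{10}$$

Moreover, $V-M$ falls in any interval of length $x$ with probability at most $CQx$. For $i\ge1$, this holds because $V$ is normal with standard deviation at least $\sigma_{\min}/C$. For $i=0$, it holds because $V=m$ and $M$ is either $-\infty$ or a maximum of normal variables with densities at most $CQ$.

Now consider the duel between $i$ and $j$. Index its steps by the total count $n\ge n_0$, where $n_0\in\{l_0,2l_0\}$, and let $T$ be its final count. Write

$$t_n=(\sigma_i^2/n_i+\sigma_j^2/n_j)^{-1},\qquad h_n=h(\lambda,t_n),\qquad\hat h_n=h(\underline\lambda,\underline t).$$

Let $G_n$ be the event that $\underline\sigma\le\sigma\le\overline\sigma$ for both finalists at all steps up to $n$. The Chernoff bound for a chi-squared variable, with $x^2-1-2\ln x\ge(x-1)^2$, shows that for $l$ samples

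$$\mathrm P(|\hat\sigma_i/\sigma_i-1|>\epsilon_l)\le2e^{-(l-1)\epsilon_l^2/2}\le2c^4. \tag{11}$$

Therefore $G_T$ fails with probability at most $Cc^2$, whatever the means.

**Lemma 1.** *On $G_n$, the following hold.*

*(a) $0\le n-S^2t_n\le CL$ and $1/t_n\le8S^2/n$.*

*(b) $1/t_n-1/t_{n+1}\le CS^2/n^2$ and $\lambda(t_{n+1}-t_n)\le Cc$.*

*(c) $h_n\le CS\sqrt{L/n}$ and $0\le\hat h_n-h_n\le CSL/n$.*

*Proof.* Suppose first that neither finalist is the standard, and let $x_i=n_i/\sigma_i$. Direct calculation gives

$$n-S^2t_n=\frac{(x_i-x_j)^2}{x_i^2/n_i+x_j^2/n_j}. \tag{12}$$

If $n_i>l_0$, consider the last step at which $i$ was chosen. At that step $(n_i-1)/\hat\sigma_i\le n_j'/\hat\sigma_j$ for some count $n_j'\le n_j$. On $G_n$ this implies

$$x_i\le4x_j\qquad\text{and}\qquad x_i-x_j\le C\sqrt L\,\big(x_i/\sqrt{n_i}+x_j/\sqrt{n_j}\big).$$

The second inequality is trivial if $n_i=l_0$. By symmetry it holds for $|x_i-x_j|$, so (12) is at most $CL$.

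Next, each sampled finalist satisfies

$$\sigma_i/n_i\le8S/n. \tag{13}$$

This is clear if $n_i\ge n/2$. Otherwise $n_j>l_0$, so $x_j\le4x_i$ and $\sigma_i/n_i\le4\sigma_j/n_j\le8S/n$. If one finalist is the standard, then $n=S^2t_n$ and (13) is immediate. Multiplying (13) by $\sigma_i$ and summing completes (a).

If $i$ is sampled next, then $1/t_n-1/t_{n+1}=\sigma_i^2/(n_i(n_i+1))\le64S^2/n^2$. Because (12) is always nonnegative, $t_nt_{n+1}\le n(n+1)/S^4$. This proves (b).

For (c), note that $\overline\sigma_i/\underline\sigma_i\le1+4\epsilon_{n_i}\le3$. By (13), $\epsilon_{n_i}\sigma_i\le CS\sqrt{L/n}$ and $\epsilon_{n_i}\sigma_i^2/n_i\le C\sqrt{L/n}\,/t_n$. Hence $\lambda/\underline\lambda$ and $t_n/\underline t$ both lie in $[1,1+C\sqrt{L/n}]$. Proposition 1 now gives (c). Q.E.D.

The penalty of the duel, counted relative to the better finalist, depends on the means only through $D=d$. Call it $\bar r(d)$, and define

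$$\tilde r(d)=\mathrm E_d\big[\lambda(t_T-t_{n_0})+|d|\,1\{\text{wrong sign}\};\ G_T\big].$$

Lemma 1(a) and (11) give

$$\bar r(d)\le\tilde r(d)+CcL+Cc^2|d|. \tag{14}$$

**Lemma 2.** *We have $\int\tilde r(d)\,\mathrm dd\le K\lambda^{2/3}+CcSL^2$ and $\int\min(|d|,S)\,\tilde r(d)\,\mathrm dd\le CcS^2L^2$.*

*Proof.* The recursive residuals

$$Z_{i,l}=\frac{X_{i,l+1}-\bar X_{i,l}}{\sigma_i\sqrt{1+1/l}},\qquad l\ge1,$$

are independent standard normal variables, whatever the means. They determine the sample variances, and hence the allocation, which we regard as continuing after the duel stops. They also satisfy

$$\bar X_{i,l+1}-\bar X_{i,l}=\frac{\sigma_iZ_{i,l}}{\sqrt{l(l+1)}},\qquad U_i-\bar X_{i,n_i}=\sum_{l\ge n_i}\frac{\sigma_iZ_{i,l}}{\sqrt{l(l+1)}}.$$

The residuals seen by step $n$ determine $G_n$, $\hat h_n$, and $t_{n+1}$. Given those residuals, $W_{n+1}-W_n$ is $\mathrm{Normal}(0,1/t_n-1/t_{n+1})$ and $d-W_n$ is $\mathrm{Normal}(0,1/t_n)$.

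For fixed residuals, $w=W_{n_0}$ is a translate of $d$. By Tonelli's theorem, we may therefore integrate over $w$ in place of $d$, without changing the law of the residuals. Writing $\mathrm E^w$ for expectation with starting point $w$,

$$\int\tilde r(d)\,\mathrm dd=\int\mathrm E^w\big[\lambda(t_T-t_{n_0})+\Omega(W_T,t_T);\ G_T\big]\,dw.$$

On $G_T\cap\{T<N\}$ we have $|W_T|\ge\hat h_T\ge h_T$, so $\Omega=J_\lambda$ there. On $\{T=N\}$, the term $\Omega$ contributes at most $\mathrm E[1/(2t_N);G_N]\le4S^2/N\le8cS$.

Let $T'$ be the smaller of $T$ and the first $n$ at which $G_n$ fails. The remaining terms are at most the integral over $w$ of (7), applied at $T'$. By (4), the first term of (7) integrates to at most $K\lambda^{2/3}$.

In the $n$th summand, $G_n$ holds and $|W_n|<\hat h_n$. Fix the residuals, $\zeta$, and $u$. The values of $w$ for which the indicator is also 1 form a set of length at most $2(\hat h_n-h_{n+1}+CS|\zeta|/n)$. By Lemma 1, the sum integrates to at most

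$$Cc\,\mathrm E\sum_{n_0\le n<N}\Big(\frac{SL}{n}+h_n-h_{n+1}\Big)\le CcSL^2.$$

This proves the first claim.

For the second claim, apply Proposition 2 to $\bar r$ and use (14). For $y\le S$ this gives $\int_{-y}^y\tilde r\ge K\lambda^{2/3}-\omega(y)-CcSL$. Subtracting from the first claim,

$$\int_{|d|>y}\tilde r(d)\,\mathrm dd\le\omega(y)+CcSL^2.$$

Integrate over $y\in(0,S)$ and use (9). Q.E.D.

### Proof of Proposition 3

By (10), $A(\sigma)\le CQ^{1/3}$ for every $\sigma$. The SD procedure takes at most $(k+1)N$ samples, and the expected range of the means is at most $CQ$. Hence $R^{\rm SD}(\sigma)\le C/c+CQ$. These bounds give (5) when $Q>1/c$, so assume $Q\le1/c$.

*Lower bound.* For each pair, let $Y=\min(V-M,S)$. On the event $\{|D|<Y\}$, both $U_i$ and $U_j$ exceed $M$. These events are therefore disjoint across pairs.

Fix a policy and a pair, and condition on $V$ and the other means, with $Y>0$. Turn the policy into a test that declares $D>0$ exactly when $i$ is selected. Samples of other alternatives serve as free randomization. For $|d|<Y$, the risk $r(d)$ of this test is at most the conditional penalty of the policy.

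Let $p_0=p(0\mid V)$, let $a=C/S^2$ be the Lipschitz bound in (10), and let $Y'=\min(Y,p_0/a)$. For $|d|<Y$,

$$p(d\mid V)\ge(p_0-a|d|)^+=(p_0-aY')+a\int_0^{Y'}1\{|d|<y\}\,dy.$$

Proposition 2 then gives

$$\int_{-Y}^Yr(d)\,p(d\mid V)\,\mathrm dd\ge p_0K\lambda^{2/3}-p_0\,\omega(Y)-a\int_0^S\omega(y)\,dy.$$

Take expectations over $\{V>M\}$. The first term becomes $\rho_{ij}K\lambda^{2/3}$. We have $\mathrm E[\omega(Y);Y>0]\le\omega(S)+CQ\int_0^S\omega$, so by (9) and (10) the other terms total at most $CQ^2cL^2$. Summing over pairs proves the lower bound.

*Upper bound.* Call the screening samples *good* if $|\hat\sigma_i/\sigma_i-1|\le\epsilon_l$ and $|\bar X_{i,l}-U_i|\le\sigma_i\epsilon_l$ for all $i\geq 1$ and $l_0\le l\le N$. By (11) and a normal tail bound, this fails with probability at most $Cc^2$, given the means. Failure contributes at most $Cc^2(cN+Q)\le CQc$ to the penalty.

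With good samples, each interval contains its mean and has length at most $6\sigma_{\max}\epsilon_l$. Step 1(b) then never discards the best alternative. If three alternatives survive Step 1(b) in round $l$, all surviving means are within $12\sigma_{\max}\epsilon_l$ of the best. Some three means lie within $x$ of one another with probability at most $Cx^2/\sigma_{\min}^2$. The expected number of screening samples on the good event is thus at most

$$kl_0+\sum_{l\le N}CQ^2L/l\le CQ^2L^2.$$

On the same event, the better finalist is within $\delta=12\sigma_{\max}\epsilon_N\le CQc\sqrt L$ of the best. The finalists therefore satisfy $V\ge M-\delta-|D|$. The duel uses new samples, so (14) yields

$$R^{\rm SD}(\sigma)\le CQ^2cL^2+\sum_{i<j}\int\tilde r(d)\,g(d)\,\mathrm dd,\qquad g(d)=\mathrm E\big[p(d\mid V);\ V\ge M-\delta-|d|\big].$$

By (10) and the bound on the distribution of $V-M$,

$$g(d)\le\rho_{ij}+\frac{CQ}{S}\big(\min(|d|,S)+\delta\big).$$

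For $|d|>S$, this follows from $g\le C/S\le CQ$. Now apply Lemma 2, which also gives $\int\tilde r\le CS$. Since $\rho_{ij}\le C/S$,

$$\int\tilde r g\le\rho_{ij}K\lambda^{2/3}+CcL^2+CQScL^2+CQ\delta\le\rho_{ij}K\lambda^{2/3}+CQ^2cL^2.$$

This proves (5).

Finally, $Q\le\sum_{i,j\ge1}(1+\sigma_i)(1+1/\sigma_j)$. The $\sigma_i$ are independent, and $\mathrm E\sigma_i^2$ and $\mathrm E\sigma_i^{-2}$ are finite. Hence $\mathrm EQ^2<\infty$. Integrate (5) and use $R^\circ\le R^*\le R^{\rm SD}$. Q.E.D.

### Proof of Proposition 4

Generate the infinite sample streams once, on the same probability space for all $c$. Along each stream, almost surely, $\mu_{i,n}\to U_i$, $2\chi_{i,n}/\eta_{i,n}\to\sigma_i^2$, and the posterior mean of $\sigma_i$ converges to $\sigma_i$. We write $\mathcal F_n$ for the information in the first $n$ samples taken. If $\sigma^2\sim\mathrm{InvGamma}(\xi,\chi)$, then for $x\ge0$,

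$$\mathrm E[\sigma e^{-x/\sigma^2}]=\mathrm E[\sigma]\,(1+x/\chi)^{-(\xi-1/2)}. \tag{15}$$

*Step 1: A nearly optimal policy samples each alternative at least about $x_{\rm unk}L$ times.* Choose $\pi$ with $R^\pi\le R^*+c$. Let $n_i$ be its final counts, and let $\Delta_i$ be as in §5 at time $T$.

Taking $l=\lceil L^2\rceil$ more samples of $i$ at time $T$ would reduce the expected opportunity cost by at least $\mathrm E[\Omega(\Delta_i,1/v)]$, where

$$v=\sigma_i^2\Big(\frac1{\eta_{i,n_i}}-\frac1{\eta_{i,n_i}+l}\Big).$$

Near optimality bounds this expectation by $c(l+1)$. By Markov's inequality, $\mathrm E[\Omega(\Delta_i,1/v)\mid\mathcal F_T]\le cL^3$ with probability tending to one.

Fix $\varepsilon>0$. We have $\Psi(z)\ge e^{-(1+\varepsilon)z^2/2}/C_\varepsilon$ for $z\geq0$. On $\{n_i\le L^{3/2}\}$ we also have $v\ge\sigma_i^2/((1+\varepsilon)\eta_{i,n_i})$ for small $c$. With $\hat\theta_i^2=\eta_{i,n_i}\Delta_i^2/(2\chi_{i,n_i})$, (15) gives on that event

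$$\mathrm E[\Omega(\Delta_i,1/v)\mid\mathcal F_T]\ge\frac{\mathrm E[\sigma_i\mid\mathcal F_T]}{C_\varepsilon L}\big(1+(1+\varepsilon)^2\hat\theta_i^2\big)^{-\xi_{i,n_i}}.$$

By convergence along the streams, $\hat\theta_i$ and $1/\mathrm E[\sigma_i\mid\mathcal F_T]$ are bounded by finite random variables that do not depend on $c$. So, with probability tending to one, either $n_i>L^{3/2}$ or

$$n_i\ln\big(1+(1+\varepsilon)^2\hat\theta_i^2\big)\ge2(1-\varepsilon)L.$$

It follows that every $n_i\to\infty$ in probability, and then that $\hat\theta_i\to\theta_i$ in probability. Therefore $\mathrm P(\min_in_i\ge(x_{\rm unk}-\varepsilon)L)\to1$ for every $\varepsilon>0$.

*Step 2: An informed analyst can stop earlier.* Let $\tau$ be the first time under $\pi$ at which selecting the largest posterior mean has expected opportunity cost at most $c$, given the data and $\sigma$. Stopping at $\min(\tau,T)$ shows that

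$$R^\circ\le R^\pi-c\,\mathrm E(T-\tau)^++c.$$

That opportunity cost is at most a sum of $k$ terms $\Omega(w,t)$. In each term, $w$ and $t$ are the posterior mean and precision of the difference between the leader and one competitor. Almost surely, for small enough $c$, all these terms have $w^2t/2\ge L$ and $t\ge k^2$ whenever every count is at least $(x_{\rm kn}+\varepsilon)L$. Their sum is then at most $c$.

By Step 1, the last alternative to reach that count is later sampled up to $(x_{\rm unk}-\varepsilon)L$. Hence $(T-\tau)^+\ge(x_{\rm unk}-x_{\rm kn}-3\varepsilon)^+L$ with probability tending to one. Fatou's lemma and $\varepsilon\to0$ give the lower bound $\kappa_k$.

For any $g>0$, there is positive probability that all $\sigma_i$ with $i\geq1$ lie in $[1,2]$ and all gaps between means lie in $[g,3kg]$. In that case $x_{\rm kn}\le16/g^2$ and $x_{\rm unk}\ge2/\ln(1+9k^2g^2)$. Taking $g$ large shows that $\kappa_k>0$. The inequalities $2u/(2+u)<\ln(1+u)<u$ for $u>0$ show that the integrand in (6) lies in $(0,1)$.

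*Step 3: A policy for $k=1$.* Drop the index $i$. Let $W_n=\mu_n-m$, $\lambda=c\sigma^2$, $t_n=\eta_n/\sigma^2$, and $h_n=h(\lambda,t_n)$. Define

$$\Gamma_n=\mathrm E\big[(\Omega-J_\lambda)(W_n,t_n)\mid\mathcal F_n\big].$$

This is the known-variance value of continuing, averaged over the posterior of $\sigma$. Let $T$ be the first $n$ with $\Gamma_n\le c$ or $n=N$, and select the larger posterior mean. Then $\mathrm E\Gamma_T\le c+\mathrm E\sigma/\sqrt N\le Cc$.

Put $\underline h_n=h_{n+1}-3\sigma\sqrt L/\eta_n$. Call $n$ a *visit* if $n<T$, $|W_n|\ge\underline h_n$, and $\sigma\le1/c$.

Apply (7) given $\sigma$, and use $R^*(\sigma)\ge J_\lambda(W_0,t_0)$. Each summand in (7) is at most $c$, and it vanishes if $|W_n|<\underline h_n$ and $|\zeta|\le3\sqrt L$. Both $N\,\mathrm P(|\zeta|>3\sqrt L)$ and $N\,\mathrm P(\sigma>1/c)$ are bounded. Therefore

$$R^*-R^\circ\le Cc+c\,\mathrm E[\text{number of visits}]. \tag{16}$$

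For $\sigma\le1/c$ and $n\ge1$, (3) gives $h_n\le C\sigma\sqrt{L/n}$ and $h_n-\underline h_n\le C\sigma\sqrt L/n$.

*Step 4: The policy stops just beyond the informed boundary.* Let $q=\lceil C_1L+\sqrt{n\ln n}\rceil$, with $C_1$ chosen below. Let $a$ be large enough that $q\le\xi_n/4$ for all $n>aL$. For such $n$, define the observable quantities

$$\tilde\sigma^2=\frac{\chi_n}{\xi_n-2q},\qquad s=\frac{(\tilde\sigma/c)^{2/3}}{\eta_n},\qquad z=\frac{b(s)}{\sqrt s}.$$

We claim that $\Gamma_n\le c$ whenever $\tilde\sigma\le2/c$ and $|W_n|\ge h(c\tilde\sigma^2,\eta_n/\tilde\sigma^2)=z\tilde\sigma/\sqrt{\eta_n}$.

By (3), we can fix $C_1$ so that $(1+z^2)/2\le C_1L$ whenever $\tilde\sigma\le2/c$. By (2), $e^{-z^2/2}\le Cs^{-3/2}$ for all $s>0$. By (8), $h(c\sigma^2,\eta_n/\sigma^2)$ is nondecreasing in $\sigma$. Thus $\Omega-J_\lambda$ vanishes unless $\psi=\tilde\sigma^2/\sigma^2<1$. In that case, using $e^{1-\psi}\le1/\psi$,

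$$\Omega(W_n,t_n)\le\frac{\sigma}{\sqrt{\eta_n}}e^{-\psi z^2/2}\le Cc\,\eta_n\,\psi^{-1/2}e^{(1-\psi)z^2/2}\le Cc\,\eta_n\,\psi^{-q}.$$

The inverted gamma moments satisfy $\mathrm E[\sigma^{2q}\mid\mathcal F_n]\le(\chi_n/(\xi_n-q))^q$, so

$$\mathrm E[\psi^{-q}\mid\mathcal F_n]\le\Big(\frac{\xi_n-2q}{\xi_n-q}\Big)^q\le e^{-q^2/\xi_n}\le n^{-3/2}.$$

Hence $\Gamma_n\le Ccn^{-1/2}\le c$, as claimed.

Let $H_n$ be the event $\chi_n/\xi_n\le\sigma^2(1+4\sqrt{\ln n/n})$. Because $\chi_n/\sigma^2$ is $\mathrm{Gamma}(\xi_n,1)$, the Chernoff bound shows that $H_n$ fails with probability at most $n^{-2}$. On $H_n$ we have $\tilde\sigma\le2\sigma$ and $\tilde\sigma^2\le\sigma^2(1+Cq/n)$. By (8), $h(c\sigma^2,\eta_n/\sigma^2)/\sigma^2$ is nonincreasing in $\sigma$. So, on $H_n\cap\{\sigma\le1/c\}$ and for $n>aL$,

$$T>n\quad\Longrightarrow\quad|W_n|<h_n+C\sigma\sqrt L\,\big(L+\sqrt{n\ln n}\big)n^{-3/2}, \tag{17}$$

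where $C$ does not depend on $a$.

*Step 5: Counting visits.* We consider three ranges of $n$.

First let $n=\lfloor xL\rfloor$ with $x\in(0,a+1]$ fixed. Almost surely, $|W_n|/\sigma\to\theta$, and $\underline h_n/\sigma\to\sqrt{2/x}$ by (2). By (15) and $J_\lambda\geq 0$, $\limsup L^{-1}\ln\Gamma_n\le-\frac x2\ln(1+\theta^2)$. Thus $n$ is eventually not a visit unless $2/\theta^2\le x\le2/\ln(1+\theta^2)$. Apply the reverse Fatou lemma to the indicator of a visit, integrated over $x$ and the probability space. The expected number of visits with $n\le aL$ is at most $(\kappa_1+o(1))L$.

Next let $aL<n\le L^4$. Given $\sigma$, the density of $W_n$ is at most $C/\sigma$. By (17), a visit at $n$ has probability at most

$$n^{-2}+CL^{3/2}n^{-3/2}+C\sqrt{L\ln n}/n.$$

These probabilities sum to at most $CL/\sqrt a+o(L)$. The same density bound and (17) give $\mathrm P(T>L^4)\le CL^{-3/2}$.

Finally let $L^4<n<N$. The bound in (17) is at most $\overline h_n=h_n+C\sigma L/n$, which decreases in $n$. Also $\overline h_n-\underline h_n\le C\sigma L/n$. Let $l=\lceil L^2\rceil$. Given $\sigma$ and $\mathcal F_n$, the increment $W_{n+l}-W_n$ is centered normal with standard deviation at least $\sigma L/(2n)$. After a visit at $n$, we therefore have $|W_{n+l}|\ge\overline h_{n+l}$ with conditional probability at least $1/C$. If that happens, then $T\le n+l$ or $H_{n+l}$ fails. Hence

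$$\mathrm P(\text{visit at }n)\le C\big[\mathrm P(n<T\le n+l)+n^{-2}\big].$$

These probabilities sum to at most $Cl\,\mathrm P(T>L^4)+C=O(\sqrt L)$.

By (16), $\limsup(R^*-R^\circ)/(cL)\le\kappa_1+C/\sqrt a$. Letting $a\to\infty$ completes the proof. Q.E.D.

### Proof of Proposition 5

(i) Fix $g>0$. In this part, constants may depend on $g$ and $\sigma$. Let $a=\max(m,\mu_{1,0},\ldots,\mu_{k,0})$. Consider the event that, for all $n\ge1$,

$$\mu_{1,n}\in[a+g+2,\,a+g+3],\qquad\mu_{2,n}\in[a+1,\,a+2],\qquad\mu_{j,n}\le a+1\quad(j\ge3).$$

Each sequence of posterior means is a Brownian motion observed within a bounded time interval. The event therefore has positive probability, which does not depend on $c$. We work on this event, where $\Delta_1$ and $\Delta_2$ are bounded.

By (2), $h_i\ge\sqrt L/C$ while $i$ is unsampled. For small $c$, both 1 and 2 are therefore sampled before the procedure stops. While 1 is unsampled, its $\mathrm{ESP}_b$ score is at least $\sqrt L/C$. Its $\mathrm{ESP}_B$ score is at least the net value of one sample, and so at least $1/C$. After $n$ samples, the corresponding scores of 2 are at most $C\sqrt{L/n}$ and $C/\sqrt n$. Hence 2 receives a bounded number of samples before 1 receives its first.

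From then on $\Delta_1,\Delta_2\ge g$, so $i\in\{1,2\}$ is sampled only while $h_i>g$. By (2) and Proposition 1, $h_i^2t_i\le(2+o(1))L$ uniformly in the count. At stopping, therefore, $1/t_i\ge g^2/((2+o(1))L)$ for $i=1,2$.

Alternative 1 is selected. The posterior of $U_1-U_2$ has mean at most $g+2$ and variance at least $g^2/((1+o(1))L)$. On our event, the posterior expected opportunity cost is thus at least

$$\exp\Big(-(1+o(1))\frac{(g+2)^2}{2g^2}L\Big).$$

Take expectations, let $c\to0$, and then let $g\to\infty$.

(ii) Choose $u_1,\ldots,u_k$ so that each $u_i$ differs from $m$ and lies outside the closure of each sequence

$$\Big\{\frac{\eta_{j,0}\mu_{j,0}+nu_j}{\eta_{j,0}+n}:\ n\ge0\Big\},\qquad j\ne 0,i.$$

This excludes only countably many hyperplanes. Let $3\delta>0$ be the least of the distances from the $u_i$ to $m$ and to these sequences.

Let $l=\lceil a\sqrt L\rceil$, with $a$ chosen below. Consider the event that the first $l$ samples of every alternative $i$ lie within $l^{-1/2}$ of $u_i$. On this event, $\chi_{i,l}\le C$.

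Suppose that $i$ has $l$ samples and that no alternative has more. For small $c$, its posterior mean is within $\delta$ of $u_i$. Every other posterior mean equals $m$ or is within $\delta$ of its sequence above. Hence $\Delta_i\ge\delta$. The plug-in variance of $i$ is at most $C/l$, so (3) bounds its plug-in boundary by $C\sqrt L/l\le C/a$. Choose $a$ so that this is less than $\delta$. Then $i$ is not open.

It follows that no alternative receives more than $l$ samples on this event. The selection is therefore a function of these $kl$ samples, which range over a cube of volume $(2l^{-1/2})^{kl}$. Some fixed alternative is selected on at least a fraction $1/(k+1)$ of that cube.

There is a compact set of parameters, independent of $c$ and of positive prior probability, on which that alternative is worse than the best by at least 1. On this set, the joint density of the $kl$ samples is at least $e^{-Cl}$ throughout the cube. Therefore

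$$R^{\rm ESP}\ge C^{-1}e^{-Cl}\,l^{-kl/2}\ge\exp(-C\sqrt L\ln L).\qquad\text{Q.E.D.}$$
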